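# Sharp Thresholds for Inference without Debiasing in Sparse Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Leng showed that Wald intervals computed directly from an $\ell_1$-penalized fit of their directed network model are valid when the number $s$ of nonzero node effects is $o(\rho^{2}\sqrt{n/\log n})$. Here $n$ is the number of nodes and $\rho$ the baseline density. We determine how far this condition can be relaxed. With their independent covariates and their order of penalty, the exponent $2$ can be lowered to $1/2$. For $\log n/n\le\rho\to0$, an explicit example shows that the resulting condition is necessary.

For i.i.d. bounded covariates, node effects of size $o(\log n)$ and $c/n\le\rho\le n^{-c}$, we find the leading bias of the covariate estimate uniformly over all penalties, with no sparsity assumption on the node effects. If moreover the node effects are bounded and the covariate effect is nonzero, the exact condition for covariate inference at their penalty is $s=o(\rho^{-1/2}\sqrt{n/\log n}+\rho^{-3/2})$. The dependence on the density is thus reversed. In this setting, an average degree of order $o(n^{1/3})$ makes the intervals valid for every $s$ and every data-driven penalty, and the exponent $1/3$ is best possible.

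**Keywords:** $\beta$-model; Debiasing; Homophily; Lasso path; Sparse networks.

## 1 Introduction

A regression model for a network has to separate the effect of covariates from the differing activity of the nodes. Penalizing the node effects makes such a model easier to fit, but the shrinkage can spill over into the covariate estimate. This paper concerns the point at which that spillover invalidates the usual confidence intervals.

We work with the sparse random graph model (SRGM) of Stein & Leng (2021). Given covariates $Z_{ij}\in\mathbb R^p$, the directed links $A_{ij}$, $i\ne j$, are independent with

$$p_{ij}=P(A_{ij}=1\mid Z_{ij})=\sigma(\mu_0+\alpha_{0,i}+\beta_{0,j}+\gamma_0^TZ_{ij}),\qquad \sigma(t)=\frac{e^t}{1+e^t}.\tag{1}$$

The sender and receiver effects $\alpha_0,\beta_0$ are nonnegative, and at most $s$ of their $2n$ entries are nonzero. We write $\rho=e^{\mu_0}$. The estimator minimizes the negative log-likelihood plus $\tau(\|\alpha\|_1+\|\beta\|_1)$.

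For $\tau\asymp\sqrt{n\log n}$, Theorem 3 of Stein & Leng (2021) shows that the Wald statistics $T_0$ for $\mu_0$ and $T_1,\dots,T_p$ for $\gamma_0$ are asymptotically standard normal with no correction. Their Assumption B3 requires

$$s=o\big(\rho^2\sqrt{n/\log n}\big).\tag{2}$$

Even one active node then forces the average degree to exceed $n^{3/4}$.

### 1.1 Shrinking node effects biases the covariate estimate

We begin with an example in which the estimator has a closed form. Let $p=1$ and let $S$ be a set of $s$ nodes. Put $Z_{ij}=0$ for $i\in S$, and let the other covariates be independent uniform signs. Take $\beta_0=0$ and $\alpha_{0,i}=0$ for $i\notin S$. For $i\in S$, define $\alpha_{0,i}$ by $\sigma(\mu_0+\alpha_{0,i})=\sigma(\mu_0)+2\tau/(n-1)$.

**Proposition 1.** *In this example, fix $\gamma_0$ and suppose that $\rho\to0$, $8\sqrt{n\log n}\le\tau=O(\sqrt{n\log n})$ and $s\tau/(n\sqrt\rho)\to\kappa\in(0,\infty)$. Then*

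$$T_0\xrightarrow{d}\mathcal N\big(\kappa\sqrt{\cosh\gamma_0},\,1\big),\qquad T_1\xrightarrow{d}\mathcal N\Big(-\frac{\kappa\sinh\gamma_0}{\sqrt{\cosh\gamma_0}},\,1\Big).$$

The penalty removes $\tau$ fitted links from each active sender, and the intercept hands them to the other senders. The removed links have covariate zero, whereas links elsewhere have mean covariate close to $\tanh\gamma_0$. The estimate of $\gamma_0$ has to absorb this mismatch, although every covariate is centred.

If the covariates are identically distributed and the node effects are bounded, the links of all senders have the same mean covariate up to an error of order $\rho$. This suggests a far smaller bias in sparse networks. Our main result confirms this and identifies the bias.

### 1.2 Previous work and contributions

The closest results are the central limit theorem of Stein & Leng (2021), published in Stein & Leng (2023), and its undirected analogue in Stein, Feng & Leng (2025). They give sufficient conditions for sparse node effects at a prescribed order of penalty. The sparse parametrization goes back to Chen, Kato & Leng (2021). Debiasing for general lasso problems is due to Zhang & Zhang (2014) and van de Geer et al. (2014).

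Without a penalty, the covariate estimate in dense networks has an incidental parameter bias (Graham 2017, Yan et al. 2019). Conditioning avoids it (Graham 2017, Jochmans 2018), and it is absent from two-way Poisson models with strictly exogenous covariates (Fernández-Val & Weidner 2016).

An infinite penalty omits the node effects altogether. Omitted independent heterogeneity is known to attenuate logistic coefficients and to leave log-linear ones unchanged (Gail, Wieand & Piantadosi 1984, Neuhaus & Jewell 1993). The exponential tilt that governs rare-event logistic regression appears in Owen (2007). These ideas explain the two ends of the lasso path. We know of no earlier expansion along the path, nor of an earlier necessary condition for this estimator.

**Main contributions.** At the penalty $\tau\asymp\sqrt{n\log n}$, the conditions for uncorrected inference on $\gamma_0$ compare as follows.

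| Setting | Condition | Status |
|---|---|---|
| Stein & Leng (2021) | $s\ll\rho^{2}\sqrt{n/\log n}$ | sufficient |
| Independent centred covariates, $\log n/n\le\rho\to0$ (Theorem 1) | $s\ll\rho^{1/2}\sqrt{n/\log n}$ | necessary and sufficient |
| I.i.d. covariates, bounded node effects, $\gamma_0\ne0$, $c/n\le\rho\le n^{-c}$ (Theorem 3) | $s\ll\rho^{-1/2}\sqrt{n/\log n}+\rho^{-3/2}$ | necessary and sufficient |

Necessity refers to validity of these Wald intervals over the whole class of models in question.

The last row follows from Theorem 2, which expands the estimator simultaneously for all $\tau>0$. That theorem covers networks of bounded average degree with a number of node effects proportional to $n$, where the individual effects cannot be estimated consistently. Its proof therefore does not expand around the true node effects. It uses the fact that the fitted effects are nearly a Lipschitz function of the observed degrees.

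### 1.3 Notation and the plan

Let $N=n(n-1)$ and $d=n\rho$, and assume $1\le s\le 2n$. The out-degrees are $b_i$ and the in-degrees are $b'_j$. In general, a prime marks the receiver version of a sender quantity. We write $\bar b=\mathbb Eb$, $b_+=\sum_ib_i$ and $m=\mathbb Eb_+$. Further, $\xi=(\mu,\gamma^T)^T$ and $D_{ij}=(1,Z_{ij}^T)^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C$ are positive constants that may change.

Section 2 describes the estimator, Section 3 states the results and Section 4 concludes. The proofs are in the supplementary materials.

## 2 Estimation

Let $\mathcal L(\theta)$ be the negative log-likelihood of (1) at $\theta=(\alpha,\beta,\mu,\gamma)$. For $\tau>0$, let $\hat\theta(\tau)$ be any minimizer of

$$\mathcal L(\theta)+\tau(\|\alpha\|_1+\|\beta\|_1)\quad\text{over }\ \mathbb R_+^n\times\mathbb R_+^n\times\mathbb R\times\mathbb R^p.\tag{3}$$

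This is program (5) of Stein & Leng (2021) with $\tau=N\lambda$. Their theory adds a bound on the linear predictor, and the two versions agree when that bound is inactive. The penalties in their Theorem 3 satisfy $8\sqrt{n\log n}\le\tau=O(\sqrt{n\log n})$.

Let $\hat p_{ij}$ be the fitted probabilities, $\hat b_i=\sum_{j\ne i}\hat p_{ij}$ and $r_i=b_i-\hat b_i$. The optimality conditions are

$$r_i\le\tau\ \text{ with equality if }\hat\alpha_i>0,\qquad r'_j\le\tau\ \text{ with equality if }\hat\beta_j>0,\tag{4}$$

$$\sum_{i\ne j}(A_{ij}-\hat p_{ij})D_{ij}=0.\tag{5}$$

With coordinates numbered $0,\dots,p$, the Wald statistics are

$$T_k(\tau)=\frac{\hat\xi_k-\xi_{0,k}}{\sqrt{(\hat H^{-1})_{kk}}},\qquad \hat H=\sum_{i\ne j}\hat p_{ij}(1-\hat p_{ij})D_{ij}D_{ij}^T.$$

The action of the penalty on a degree sequence is described by a levelling operator. For $v\in\mathbb R^n$, put

$$(\mathcal S_\tau v)_i=\max\{v_i-\tau,\ \ell\},$$

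where $\ell$ is the unique level for which $\mathcal S_\tau v$ and $v$ have the same sum.

We will use that $w=v-\mathcal S_\tau v$ is the Euclidean projection of $v$ onto

$$\mathcal C_\tau=\Big\{w\in\mathbb R^n:\ \sum_iw_i=0,\ \max_iw_i\le\tau\Big\}.$$

Indeed, $w\in\mathcal C_\tau$, and for $\tilde w\in\mathcal C_\tau$ we have $\langle\mathcal S_\tau v,\tilde w-w\rangle=\sum_i((\mathcal S_\tau v)_i-\ell)(\tilde w_i-w_i)\le0$, because $(\mathcal S_\tau v)_i>\ell$ forces $w_i=\tau$. This is an instance of the familiar description of lasso residuals as projections (Tibshirani & Taylor 2012).

## 3 Theory

Throughout, $p$ and $\gamma_0$ are fixed. The first assumption is the covariate condition of Stein & Leng (2021).

**Assumption 1.** The $Z_{ij}$ are independent, centred and uniformly bounded. The smallest eigenvalue of $N^{-1}\sum_{i\ne j}\mathbb EZ_{ij}Z_{ij}^T$ is bounded away from zero.

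**Assumption 2.** The $Z_{ij}$ are i.i.d. copies of a fixed bounded vector $Z$ with nonsingular covariance. For some $c_0>0$, we have $c_0/n\le\rho\le n^{-c_0}$. Moreover, $\|\alpha_0\|_\infty+\|\beta_0\|_\infty=o(\log n)$.

Each setting has its own balancing condition.

**Assumption C1.** $s\tau/(n\sqrt\rho)\to0$.

**Assumption C2.** $s\sqrt\rho\,\min\{\tau/n,\rho\}\to0$.

For $\tau\le n\rho$, the quantity in C2 is exactly $\rho$ times the quantity in C1.

### 3.1 Independent covariates

**Theorem 1.** *Let $\rho\le1$ and $8\sqrt{n\log n}\le\tau=O(\sqrt{n\log n})$.*

*(a) Under Assumptions 1 and C1, $T_k\xrightarrow{d}\mathcal N(0,1)$ for $k=0,\dots,p$, whatever the sizes of the nonzero node effects.*

*(b) Suppose that $\log n/n\le\rho\to0$ and C1 fails. Then some sequence of models with $p=1$, at most $s$ nonzero effects and covariates satisfying Assumption 1 has neither $T_0$ nor $T_1$ converging to $\mathcal N(0,1)$.*

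### 3.2 The bias along the whole path

Let $\psi(\gamma)=\log\mathbb Ee^{\gamma^TZ}$, $z(\gamma)=\nabla\psi(\gamma)$ and $V=\nabla^2\psi(\gamma_0)$. The direction of the bias is determined by

$$u(\gamma)=e^{\psi(2\gamma)-2\psi(\gamma)}\{z(2\gamma)-z(\gamma)\}.$$

Since $\psi$ is strictly convex, $\gamma^Tu(\gamma)>0$ for $\gamma\ne0$. The size of the bias is determined by the expected degrees through

$$\Delta(\tau)=\frac{\|\bar b\|^2\|\bar b'\|^2-\|\mathcal S_\tau\bar b\|^2\|\mathcal S_\tau\bar b'\|^2}{m^2}\ge0,\qquad \delta_n(\tau)=\frac{\Delta(\tau)}{\sqrt m}.$$

**Theorem 2.** *Under Assumption 2, there are random vectors $G_n\xrightarrow{d}\mathcal N(0,V^{-1})$, not depending on $\tau$, such that*

$$\sup_{\tau>0}\ \frac{\big\|\sqrt m\,(\hat\gamma(\tau)-\gamma_0)-G_n+\delta_n(\tau)V^{-1}u(\gamma_0)\big\|}{1+\delta_n(\tau)}\ \xrightarrow{P}\ 0.$$

*The lower right $p\times p$ block of $m\hat H^{-1}$ converges in probability to $V^{-1}$, uniformly in $\tau$. If $\gamma_0=0$, then $u(\gamma_0)=0$ and the denominator can be omitted.*

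The Gaussian term is the same at every point of the path, so to first order the choice of penalty matters only through the deterministic function $\delta_n$. In particular, under Assumption 2 the Wald test of $\gamma_0=0$ has the correct asymptotic level after any tuning procedure.

### 3.3 Sharp thresholds

**Theorem 3.** *Let the covariates and $\rho$ be as in Assumption 2, and fix $\gamma_0\ne0$ and $B>0$. Consider all parameter sequences with at most $s$ nonzero node effects, each at most $B$. Call a choice of penalty valid if each of $T_1,\dots,T_p$ converges to $\mathcal N(0,1)$ along every such sequence.*

*(a) A deterministic sequence $\tau$ is valid if and only if C2 holds. If the quantity in C2 tends to infinity, then along some such sequence the coverage of one of the Wald intervals tends to zero.*

*(b) Every data-dependent penalty is valid if and only if $s\rho^{3/2}\to0$.*

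Taking $s=2n$ in (b) gives the condition $d=o(n^{1/3})$. Below this average degree, neither parameter sparsity nor the method of tuning matters for inference on $\gamma_0$. By (a), a penalty $\tau=o(\rho^{-1/2})$ removes the need for parameter sparsity at every density covered by the theorem.

## 4 Conclusion

Under the covariate assumption and penalty of Stein & Leng (2021), condition (2) can be relaxed by exactly a factor $\rho^{-3/2}$ when $\log n/n\le\rho\to0$. With identically distributed covariates and bounded node effects, the sparsity of the network protects the covariate estimate, and at their penalty the admissible number of node effects grows as the network thins out.

The necessity statements concern the uncorrected penalized estimator and do not restrict other procedures. Theorems 2 and 3 do not treat the intercept, dense networks, or hubs whose expected degrees exceed the baseline by a power of $n$. Covariates built from node attributes are dependent and lie outside both of our settings.

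# Supplementary Materials

We use the following localization twice. Restrict $\xi$, or only $\gamma$, to a closed ball around its true value. When $0<b_+<N$, the restricted version of (3) has a minimizer, and every such minimizer satisfies (4). If all restricted minimizers lie in the interior of the ball, convexity shows that they are exactly the minimizers of (3).

## A Proofs of Theorem 1 and Proposition 1

By Hoeffding's inequality given the covariates, with probability at least $1-4n^{-7}$,

$$\Big|b_i-\sum_{j\ne i}p_{ij}\Big|\le\frac\tau4,\qquad\Big|b'_j-\sum_{i\ne j}p_{ij}\Big|\le\frac\tau4\qquad\text{for all }i,j.\tag{6}$$

We work on this event.

### A.1 Sufficiency

*Proof of Theorem 1(a).* Assumption C1 gives $s=o(\sqrt{d/\log n})$. Hence $d\to\infty$, $s=o(d)$ and $s=o(\tau)$. Let $S$ be the set of nodes with a nonzero effect, and let $\mathcal H$ be the set of ordered pairs meeting $S$.

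Take a minimizer subject to $\|\xi-\xi_0\|\le n^{-1/2}$. Moving $\xi$ within this ball changes any row or column sum of probabilities by $O(\sqrt n)=o(\tau)$.

For $i\notin S$, nonnegativity of the fitted effects gives

$$\hat b_i\ge\sum_{j\notin S,\,j\ne i}\sigma(\hat\xi^TD_{ij})\ge\sum_{j\ne i}p_{ij}-o(\tau).$$

By (6), $r_i<\tau$, so $\hat\alpha_i=0$. Likewise $\hat\beta_j=0$ for $j\notin S$.

Now let $i\in S$. Up to errors $O(n^{-1/2})$, the differences $\hat p_{ij}-p_{ij}$ with $j\notin S$ all have the sign of $\hat\alpha_i-\alpha_{0,i}$. If this sign is positive, then $r_i=\tau$, and (6) gives $\sum_j(\hat p_{ij}-p_{ij})\le0$. Otherwise we use $\sum_j(p_{ij}-\hat p_{ij})\le\tau/4+r_i\le5\tau/4$. In both cases $\sum_j|\hat p_{ij}-p_{ij}|\le2\tau$ for large $n$. The same holds for columns in $S$. Therefore

$$\sum_{\mathcal H}(A_{ij}-\hat p_{ij})D_{ij}=O_P(\sqrt{sn})+O(s\tau)=o_P(\sqrt{N\rho}).$$

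Outside $\mathcal H$, the fit is an ordinary logistic regression. Put $U=\sum_{\mathcal H^c}(A_{ij}-p_{ij})D_{ij}$ and $H=\operatorname{Var}(U)$. On $\mathcal H^c$ we have $p_{ij}(1-p_{ij})\asymp\rho$, and $|\mathcal H|=o(N)$. By Assumption 1, the eigenvalues of $H$ are of order $N\rho$. Lindeberg's theorem gives $H^{-1/2}U\xrightarrow{d}\mathcal N(0,I)$.

Within the ball, the logistic weights change by a factor $1+O(n^{-1/2})$. Taylor's theorem and Chebyshev's inequality thus yield

$$\sum_{i\ne j}(A_{ij}-\hat p_{ij})D_{ij}=U-\{H+o_P(N\rho)\}(\hat\xi-\xi_0)+o_P(\sqrt{N\rho}).$$

By restricted optimality, the left side has nonnegative inner product with $\hat\xi-\xi_0$. Hence $\|\hat\xi-\xi_0\|=O_P((N\rho)^{-1/2})=o_P(n^{-1/2})$, and the restriction is inactive. Now (5) gives

$$\hat\xi-\xi_0=H^{-1}U+o_P((N\rho)^{-1/2}).$$

Finally, $\hat H=H+o_P(N\rho)$, because the pairs in $\mathcal H$ contribute $O(sn)=o(N\rho)$. $\square$

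### A.2 Necessity

*Proof of Proposition 1.* Here $s\asymp\sqrt{d/\log n}$, so $s=o(\tau)$, $s=o(d)$ and $N\rho\to\infty$. Let $N_\pm$ count the pairs with $Z_{ij}=\pm1$, and let $m_\pm$ count the links among them. Then $N_\pm/N\xrightarrow{P}1/2$. Given the covariates, the $m_\pm$ are independent binomial variables with success probabilities $p_\pm=\sigma(\mu_0\pm\gamma_0)\sim\rho e^{\pm\gamma_0}$.

Define a candidate solution by $\hat\beta=0$, $\hat\alpha_i=0$ for $i\notin S$, and

$$\sigma(\hat\mu\pm\hat\gamma)=\frac{m_\pm+s\tau/2}{N_\pm},\qquad (n-1)\,\sigma(\hat\mu+\hat\alpha_i)=b_i-\tau\quad(i\in S).\tag{7}$$

Then $\hat\xi-\xi_0=O_P((N\rho)^{-1/2})$. Consequently $\sigma(\hat\mu)$ and $\sigma(\hat\mu\pm\hat\gamma)$ are within $o_P(1/n)$ of their true values.

We check optimality, with probability tending to one.

- For $i\in S$, (6) gives $(n-1)\sigma(\mu_0)+3\tau/4\le b_i-\tau<n-1$. So $\hat\alpha_i$ is well defined and positive, and $r_i=\tau$.
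- For $i\notin S$, we have $r_i\le\tau/4+o_P(1)<\tau$.
- For every $j$, we have $r'_j\le\tau/4+s+o_P(1)<\tau$.
- The residuals sum to $s\tau$ over the pairs with covariate zero and to $-s\tau/2$ over each sign class. Hence (5) holds.

The candidate is therefore a minimizer. All minimizers have the same fitted values, by strict convexity in the linear predictor. The strict inequalities above then force the same zero effects, so the minimizer is unique.

Taking logits in (7), the two variables $\sqrt{N\rho}\,\{(\hat\mu\pm\hat\gamma)-(\mu_0\pm\gamma_0)\}$ converge to independent normal variables with means $\kappa e^{\mp\gamma_0}$ and variances $2e^{\mp\gamma_0}$. Their half sum and half difference have means $\kappa\cosh\gamma_0$ and $-\kappa\sinh\gamma_0$, and both have variance $\cosh\gamma_0$. Since $sn=o(N\rho)$,

$$\frac{\hat H}{N\rho}\xrightarrow{P}\begin{pmatrix}\cosh\gamma_0&\sinh\gamma_0\\ \sinh\gamma_0&\cosh\gamma_0\end{pmatrix}.$$

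The inverse of this matrix has diagonal entries $\cosh\gamma_0$, which proves the claim. $\square$

*Proof of Theorem 1(b).* Use the example with $\gamma_0=1$ and $\tilde s=\min\{s,\lceil\sqrt{d/\log n}\,\rceil\}$ active nodes. Assumption 1 holds because $\tilde s=o(n)$. The sequence $\tilde s\tau/(n\sqrt\rho)$ is bounded and does not tend to zero. Apply Proposition 1 along a subsequence with a positive limit. $\square$

## B Proof of Theorem 2

### B.1 Conventions

Let $\mathcal B$ be the closed unit ball around $\gamma_0$. Until Section B.6, $\hat\theta$ is a minimizer of (3) with $\gamma$ restricted to $\mathcal B$. It satisfies (4) and $\sum_{i\ne j}\hat p_{ij}=b_+$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\varepsilon>0$ the bound $|X|\le n^\varepsilon Y$ holds with probability tending to one. The bound is required simultaneously for all $\tau>0$, all minimizers, all $\gamma\in\mathcal B$ and all node indices. The symbol $o_P$ is uniform in the same sense.

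Assumption 2 gives $d\ge c_0$, $\mathbb EA_{ij}\prec\rho$ and $cnd\le m\prec nd$. Bernstein's inequality gives $b_i-\bar b_i\prec\sqrt d$ and $b_+/m\xrightarrow{P}1$.

Put $W=e^{\gamma^TZ-\psi(\gamma)}$. It has mean one and is bounded above and away from zero for $\gamma\in\mathcal B$. Define

$$h_\gamma(x)=\mathbb E\frac{xW}{1+xW},\qquad F_\gamma(x)=\mathbb E\Big[(Z-z(\gamma))\frac{xW}{1+xW}\Big].$$

Since $\mathbb E[(Z-z(\gamma))W]=0$ and $\mathbb E[(Z-z(\gamma))W^2]=u(\gamma)$,

$$h_\gamma(x)=x+O(x^2),\qquad F_\gamma(x)=-x^2\,\mathbb E\frac{(Z-z(\gamma))W^2}{1+xW}=-u(\gamma)x^2+O(x^3).\tag{8}$$

For all $i,j$, including $i=j$, write

$$\hat x_{ij}=e^{\hat\mu+\hat\alpha_i+\hat\beta_j+\psi(\hat\gamma)}=\hat\varrho\,\hat a_i\hat a'_j,$$

where the positive vectors $\hat a$ and $\hat a'$ each have average one. Then $\hat p_{ij}=\hat x_{ij}W_{ij}/(1+\hat x_{ij}W_{ij})$, with $W_{ij}$ evaluated at $Z_{ij}$ and $\hat\gamma$. Define $x_{0,ij}$ in the same way from the true parameter, so that $\mathbb EA_{ij}=h_{\gamma_0}(x_{0,ij})$. Fix an integer $K\ge\max\{2,3/c_0\}$, so that $\rho^{K+1}\le n^{-3}$.

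### B.2 A bilinear inequality

Call a random vector $v$, possibly depending on $\tau$, *out-regular* if there is a random function $f:\mathbb R\to\mathbb R$ with

$$\|v\|_\infty+\|f\|_\infty+\operatorname{Lip}(f)+\sum_i\{v_i-f(b_i/d)\}^2\prec1.$$

Define *in-regular* vectors in the same way with $b'$. Both classes are closed under entrywise products.

**Lemma 1.** *Let $\varphi$ be a fixed smooth real function, and let $\Xi$ be the $n\times n$ matrix with entries $\varphi(Z_{ij},\gamma)\mathbf 1\{i\ne j\}-\mathbb E\varphi(Z,\gamma)$. Then $\|\Xi\|\prec\sqrt n$. If $v$ is out-regular and $w$ is in-regular, then $v^T\Xi w\prec n$.*

*Proof.* We use two standard facts.

First, suppose that an $n\times n$ matrix has independent, centred, uniformly bounded entries, and that its row and column sums of variances are at most $\omega$. For every fixed $L$, its norm is $O(\sqrt{\omega\log n}+\log n)$ with probability at least $1-n^{-L}$ (Tropp 2012, Theorem 1.6).

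Second, summation by parts in both indices gives, for any matrix $Y$,

$$|v^TYw|\le\|v\|_{BV}\|w\|_{BV}\max_{k,l}\Big|\sum_{i\le k,\,j\le l}Y_{ij}\Big|,\qquad\|v\|_{BV}=|v_n|+\sum_{i<n}|v_{i+1}-v_i|.\tag{9}$$

The matrix events used below do not involve $v$ or $w$, and their failure probabilities are smaller than any power of $n$. A net of $\mathcal B$ with mesh $n^{-2}$ therefore reduces the proof to a fixed $\gamma$.

The diagonal of $\Xi$ contributes $O(1)$ to the norm and $O_\prec(n)$ to the bilinear form, so we may set it to zero. The first fact gives $\|\Xi\|\prec\sqrt n$. Consequently, at a cost $O_\prec(n)$, we may replace $v_i$ and $w_j$ by their Lipschitz approximations $f(b_i/d)$ and $g(b'_j/d)$.

The pairs $(A_{ij},Z_{ij})$ are independent and $A_{ij}$ is binary. Hence

$$\Xi^{(2)}_{ij}:=\mathbb E[\Xi_{ij}\mid A]=\kappa_{ij}(A_{ij}-\mathbb EA_{ij}),$$

where $\kappa_{ij}=\mathbb E[\Xi_{ij}\mid A_{ij}=1]-\mathbb E[\Xi_{ij}\mid A_{ij}=0]$ is deterministic and bounded. Put $\Xi^{(1)}=\Xi-\Xi^{(2)}$.

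Given $A$, the entries of $\Xi^{(1)}$ are independent, centred and bounded. Order the rows by $b_i$ and the columns by $b'_j$. By Hoeffding's inequality, all rectangle sums in (9) are $O_\prec(n)$. Both $BV$ norms are $O_\prec(1)$, because $b_i/d\prec1$ and $b_j'/d\prec1$. So $\Xi^{(1)}$ contributes $O_\prec(n)$.

The entries of $\Xi^{(2)}$ are independent and centred, with variances $O_\prec(\rho)$. Thus $\|\Xi^{(2)}\|\prec\sqrt d$. Replacing $f(b_i/d)$ by $f(\bar b_i/d)$ moves the vector by $O_\prec(\sqrt{n/d})$ in norm, and the same holds for $g$. These replacements cost $O_\prec(\sqrt{n/d}\cdot\sqrt d\cdot\sqrt n)=O_\prec(n)$.

Now order the rows and columns by their expected degrees. These orders are deterministic, so Bernstein's inequality bounds the rectangle sums of $\Xi^{(2)}$ by $O_\prec(\sqrt{nd})$. Since $d\le n$, (9) finishes the proof. $\square$

### B.3 The shape of the fit

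**Lemma 2.** *With probability tending to one, $\hat\varrho\ge c\rho$ for all $\tau$. Moreover, $\hat x_{ij}\prec\rho$, and hence $\hat\varrho\prec\rho$ and $\hat a_i,\hat a'_j\prec1$.*

*Proof.* We have $\hat p_{ij}\asymp\min\{\hat x_{ij},1\}$. Thus $n^2\hat\varrho=\sum_{i,j}\hat x_{ij}\ge cb_+$, which is the first claim.

There is a maximizer $i^*$ of $\hat\alpha_i$ with $\hat b_{i^*}\le\max_ib_i$. This follows from (4) if $\hat\alpha\ne0$, and from $\sum_i\hat b_i=b_+$ otherwise. Hence $\sum_j\min\{\hat x_{i^*j},1\}\prec d$. It follows that $\hat b_i\prec d$ for every $i$, and that $J=\{j:\hat x_{i^*j}>1\}$ has $O_\prec(d)$ elements. Choose $j^*$ and $I=\{i:\hat x_{ij^*}>1\}$ symmetrically.

The rows in $I$ and the columns in $J$ carry fitted mass $O_\prec(d^2)=o_P(b_+)$. Hence $\sum_{i\notin I,j\notin J}\hat x_{ij}\ge cnd$. As $\hat x$ has rank one,

$$\hat x_{i^*j^*}\sum_{i\notin I,\,j\notin J}\hat x_{ij}=\sum_{j\notin J}\hat x_{i^*j}\sum_{i\notin I}\hat x_{ij^*}\prec d^2.$$

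So the largest entry satisfies $\hat x_{i^*j^*}\prec d/n=\rho$. $\square$

For $t\ge0$, let $\Phi(t)=\sum_jh_{\hat\gamma}(\hat\varrho\,t\,\hat a'_j)$. For a nonnegative vector $a$ with $\|a\|_\infty\prec1$, define

$$e_i(a)=\sum_{j\ne i}\frac{\hat\varrho a_i\hat a'_jW_{ij}}{1+\hat\varrho a_i\hat a'_jW_{ij}}-\Phi(a_i).$$

Let $\Xi^{[k]}$ be the matrix of Lemma 1 for $\varphi=W^k$ and $\gamma=\hat\gamma$. With powers of vectors taken entrywise, Taylor expansion gives

$$e_i(a)=\sum_{k=1}^K(-1)^{k-1}\hat\varrho^{\,k}a_i^k\big(\Xi^{[k]}(\hat a')^k\big)_i+O_\prec(n^{-2}).\tag{10}$$

The norm bound in Lemma 1 shows that $\|e(a)\|\prec\rho n=d$.

The number $a_*=\hat a_ie^{-\hat\alpha_i}$ does not depend on $i$. Put

$$\hat R_i=\Phi(\hat a_i),\qquad\hat\ell=\Phi(a_*),\qquad e=e(\hat a),\qquad e^0=e(a_*\mathbf 1).$$

Then $\hat\ell+e_i^0$ is the fitted degree that row $i$ would have with a zero sender effect. So (4) says precisely that

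$$\hat b_i=\hat R_i+e_i=\max\{b_i-\tau,\ \hat\ell+e_i^0\}.\tag{11}$$

**Lemma 3.** *The vectors $\hat a$ and $\hat R/d$ are out-regular, and $\hat a'$ and $\hat R'/d$ are in-regular. Every out-regular $v$ satisfies $v^Te\prec d$. Moreover,*

$$\sum_{i\ne j}(Z_{ij}-z(\hat\gamma))\hat p_{ij}=\sum_{i,j}F_{\hat\gamma}(\hat x_{ij})+O_\prec(d).\tag{12}$$

*Proof.* Let $f(t)=\min\{\max\{dt-\tau,\hat\ell\},\max_i\hat R_i\}$. By (11), $|\hat R_i-f(b_i/d)|\le|e_i|+|e_i^0|$. So $\hat R/d$ is out-regular, with approximating function $f/d$.

By Lemma 2, the derivative of $\Phi$ on $[0,\max_i\hat a_i]$ is at least $n\hat\varrho/2\ge cd$. Therefore $\hat a$ is out-regular, with approximating function $\Phi^{-1}\circ f$. The receiver side is symmetric.

For the second claim, multiply (10) by $v_i$, sum over $i$ and apply Lemma 1 to each of the $K$ bilinear forms. The same expansion, with $\varphi$ running over the coordinates of $(Z-z(\gamma))W^k$, proves (12). $\square$

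### B.4 Moments of the fitted degrees

For $v\in\mathbb R^n$, let $M_k(v)=n^{-1}\sum_i(v_i/d)^k$. Put $y=\mathcal S_\tau\bar b$, with level $\ell$, and $Q=\|\bar b\|^2-\|y\|^2$. The level lies between $\min_i\bar b_i$ and $\max_i\bar b_i$, and each $y_i$ lies between $\ell$ and $\bar b_i$. Since $y$ and $\bar b$ have the same sum,

$$Q=\sum_i\{(\bar b_i-\ell)^2-(y_i-\ell)^2\},$$

and every summand is nonnegative. By the Cauchy–Schwarz inequality,

$$\Delta(\tau)=\frac{Q\|\bar b'\|^2+Q'\|y\|^2}{m^2}\ge\frac{Q+Q'}n.\tag{13}$$

**Lemma 4.** *For each fixed $k\ge1$,*

$$M_k(\hat R)-M_k(y)\prec1/d,\qquad M_k(\bar b)-M_k(y)\prec\Delta(\tau)/d^2.$$

*The same bounds hold on the receiver side.*

*Proof.* By (11), Taylor's theorem and Lemma 3,

$$n\{M_k(\hat b)-M_k(\hat R)\}=\frac kd\sum_i(\hat R_i/d)^{k-1}e_i+O_\prec(\|e\|^2/d^2)\prec1.$$

It remains to compare $\hat b$ with $y$. By (11) and $\sum_ir_i=0$, we have $b-e^0-r=\mathcal S_\tau(b-e^0)$. Thus $r$ is the projection of $b-e^0$ onto $\mathcal C_\tau$, while $\bar r=\bar b-y$ is the projection of $\bar b$.

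Let $\zeta=b-e^0-\bar b$, so that $\|\zeta\|^2\prec nd$. Projections are nonexpansive, so $\|r-\bar r\|\le\|\zeta\|$. The projection inequality $\langle\bar b+\zeta-r,\bar r-r\rangle\le0$ also gives

$$\langle y,\bar r-r\rangle\le\langle\zeta,r-\bar r\rangle-\|r-\bar r\|^2\le\|\zeta\|^2.$$

Wherever $y_i>\ell$, we have $\bar r_i=\tau\ge r_i$. Since $r$ and $\bar r$ both sum to zero,

$$\sum_i(y_i-\ell)\,|r_i-\bar r_i|=\langle y,\bar r-r\rangle\prec nd.\tag{14}$$

Now $\hat b-y=(b-\bar b)-(r-\bar r)$, and Taylor's theorem gives

$$n\{M_k(\hat b)-M_k(y)\}=\frac kd\sum_i(y_i/d)^{k-1}(b_i-\bar b_i)-\frac kd\sum_i\big\{(y_i/d)^{k-1}-(\ell/d)^{k-1}\big\}(r_i-\bar r_i)+O_\prec(n/d).$$

For every $\tau$, $y_i$ is a nondecreasing function of $\bar b_i$. Summation by parts in the order of the $\bar b_i$, together with Bernstein's inequality, bounds the first term by $O_\prec(\sqrt{nd}/d)=O_\prec(n/d)$. The second term is $O_\prec(n/d)$ by (14). This proves the first claim.

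For the second, let $f(t)$ be $(t/d)^k$ minus its tangent line at $\ell$. Then $n\{M_k(\bar b)-M_k(y)\}=\sum_i\{f(\bar b_i)-f(y_i)\}$. On the relevant range, the derivative of $f$ at $t$ is $O_\prec(|t-\ell|/d^2)$. Integrating from $y_i$ to $\bar b_i$ bounds the sum by $O_\prec(Q/d^2)$. Now apply (13). $\square$

### B.5 From degrees to the score

**Lemma 5.** *There is a vector-valued polynomial $P_\gamma$ in finitely many variables, with coefficients smooth in $\gamma$ and independent of $n$, with the following property. Let $x_{ij}=\varrho a_ia'_j$, where $c\rho\le\varrho\prec\rho$ and $a,a'$ are nonnegative with average one and entries $O_\prec(1)$. Let $R,R'$ be the row and column sums of $(h_\gamma(x_{ij}))_{i,j}$, and put $M_k=M_k(R)$ and $M'_k=M_k(R')$. Then*

$$\sum_{i,j}F_\gamma(x_{ij})=d^2\Big\{-u(\gamma)\frac{M_2M'_2}{M_1^2}+\rho\,P_\gamma\big(\rho,M_1^{-1},(M_k),(M'_k)\big)\Big\}+O_\prec(1/n).$$

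*Proof.* Let $\nu_k=n^{-1}\sum_ia_i^k$, and define $\nu'_k$ likewise. Say that a quantity has order $k$ if it equals

$$\sum_{l=k}^K\varrho^{\,l}P_l(\nu,\nu')+O_\prec(\rho^{K+1}),$$

where the $P_l$ are fixed polynomials in finitely many moments, with coefficients smooth in $\gamma$. Call $P_k$ its leading coefficient.

By (8) and Taylor's theorem, $n^{-2}\sum_{i,j}F_\gamma(x_{ij})$ has order $2$ and leading coefficient $-u(\gamma)\nu_2\nu'_2$. If $h_{\gamma,l}$ denotes the coefficient of $x^l$ in $h_\gamma$, then

$$\frac{R_i}{n\varrho}=a_i+\sum_{l=1}^{K}h_{\gamma,l+1}\,\varrho^{\,l}a_i^{l+1}\nu'_{l+1}+O_\prec(\rho^{K+1}).$$

Put $t=\rho M_1=n^{-2}\sum_iR_i$. Averaging the last display shows that $t/\varrho$, and hence $\varrho/t$, has order $0$ with leading coefficient $1$. Therefore

$$\tilde M_k:=\frac{M_k}{M_1^k}=\frac1n\sum_i\Big(\frac{R_i}{nt}\Big)^k$$

has order $0$ with leading coefficient $\nu_k$. The same holds for $\tilde M'_k=M'_k/M_1^k$ and $\nu'_k$.

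It follows that if $X$ has order $k$ and leading coefficient $P_k$, then $X-t^kP_k(\tilde M,\tilde M')$ has order $k+1$. Apply this successively for $k=2,\dots,K$, starting from $n^{-2}\sum_{i,j}F_\gamma(x_{ij})$. The first term removed is $-u(\gamma)\rho^2M_2M'_2/M_1^2$. Each later term is $\rho^3$ times a polynomial of the stated form. Multiplying by $n^2$ proves the lemma. $\square$

### B.6 Assembling the expansion

Apply Lemma 5 to $(\hat x,\hat\gamma)$, whose row sums are $\hat R$, and to $(x_0,\gamma_0)$, whose row sums are $\bar b_i+O_\prec(\rho)$. In both cases all moments are $O_\prec(1)$ and $M_1\ge c$. On this range the expressions in Lemma 5 are Lipschitz in $\gamma$ and in the moments, with constants $O_\prec(1)$.

In the leading term, Lemma 4 lets us replace the two sets of margins by $(y,y')$ and $(\bar b,\bar b')$, at a cost $O_\prec(d)$. In the polynomial term, the two sets of moments differ by $O_\prec(1/d+\Delta(\tau)/d^2)$. Therefore

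$$\sum_{i,j}F_{\gamma_0}(x_{0,ij})-\sum_{i,j}F_{\hat\gamma}(\hat x_{ij})=-u(\gamma_0)\Delta(\tau)+O_\prec\big(d+\rho\Delta(\tau)+d^2\|\hat\gamma-\gamma_0\|\big).\tag{15}$$

Define

$$U=\sum_{i\ne j}\big\{(Z_{ij}-z(\gamma_0))A_{ij}-F_{\gamma_0}(x_{0,ij})\big\}.$$

Its summands are independent, centred and bounded, with covariance $x_{0,ij}V+O(x_{0,ij}^2)$. Thus $\operatorname{Var}(U)=m(V+o(1))$. By Lindeberg's theorem,

$$G_n:=V^{-1}U/\sqrt m\xrightarrow{d}\mathcal N(0,V^{-1}).$$

The diagonal terms $F_{\gamma_0}(x_{0,ii})$ sum to $O_\prec(n\rho^2)$. Combining (12), (15) and $\sum_{i\ne j}\hat p_{ij}=b_+$ gives

$$\sum_{i\ne j}Z_{ij}(A_{ij}-\hat p_{ij})=U-u(\gamma_0)\Delta(\tau)-b_+\{z(\hat\gamma)-z(\gamma_0)\}+O_\prec\big(d+\rho\Delta(\tau)+d^2\|\hat\gamma-\gamma_0\|\big).\tag{16}$$

We have $\Delta(\tau)\prec d^2$ and $d^2/m\le C\rho\le Cn^{-c_0}$. So all terms on the right except the third are $o_P(m)$. By restricted optimality, the left side has nonnegative inner product with $\hat\gamma-\gamma_0$. Strong convexity of $\psi$ on $\mathcal B$ now gives $\hat\gamma-\gamma_0=o_P(1)$, uniformly in $\tau$. The restriction to $\mathcal B$ is therefore inactive, and the left side of (16) vanishes.

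Put $w=\sqrt m(\hat\gamma-\gamma_0)$. Divide (16) by $\sqrt m$ and use $z(\hat\gamma)-z(\gamma_0)=(V+o_P(1))(\hat\gamma-\gamma_0)$ to obtain

$$Vw=U/\sqrt m-u(\gamma_0)\delta_n(\tau)+o_P\big(1+\delta_n(\tau)+\|w\|\big).$$

Hence $\|w\|=O_P(1+\delta_n(\tau))$ uniformly, and the asserted expansion follows.

If $\gamma_0=0$, the integral formula in (8) gives $F_0=0$ and $\|F_\gamma(x)\|\le C\|\gamma\|x^2$ for $0\le x\le1$. The left side of (15) is then $O_\prec(d^2\|\hat\gamma\|)$. So the same argument applies with every term involving $\Delta(\tau)$ removed.

For the standard errors, Lemmas 1–3 give

$$\hat H=n^2\hat\varrho\;\mathbb E[WDD^T]+O_\prec(d^2),\qquad b_+=n^2\hat\varrho+O_\prec(d^2),$$

where $D=(1,Z^T)^T$ and the expectation over $Z$ is evaluated at $\gamma=\hat\gamma$. Uniformly in $\tau$, therefore,

$$\frac{\hat H}m\xrightarrow{P}\begin{pmatrix}1&z(\gamma_0)^T\\ z(\gamma_0)&V+z(\gamma_0)z(\gamma_0)^T\end{pmatrix}.$$

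The inverse of this matrix has lower right block $V^{-1}$. $\square$

## C Proof of Theorem 3

With bounded node effects, $\bar b_i\asymp d$, $\bar b'_j\asymp d$ and $m\asymp n^2\rho$. By (13), $\Delta(\tau)\asymp(Q+Q')/n$. Since $\|y\|$ is the distance from $\bar b$ to $\mathcal C_\tau$,

$$Q=\max_{w\in\mathcal C_\tau}\big\{2\langle w,\bar b\rangle-\|w\|^2\big\}.\tag{17}$$

*Upper bound.* Let $R_i=\sum_jh_{\gamma_0}(x_{0,ij})=\bar b_i+O(\rho)$. All rows with $\alpha_{0,i}=0$ share one value $R_*$. The remaining rows, at most $s$ in number, satisfy $0\le R_i-R_*\le Cd$. For $w\in\mathcal C_\tau$, using $\sum_iw_i=0$ and $w_i\le\tau$,

$$2\langle w,\bar b\rangle-\|w\|^2\le\sum_{i:\,\alpha_{0,i}>0}\big\{2w_i(R_i-R_*)-\tfrac12w_i^2\big\}+2\|\bar b-R\|^2\le Csd\min\{\tau,d\}+Cn\rho^2.$$

The same bound holds for $Q'$. Hence, uniformly in $\tau$,

$$\delta_n(\tau)\le Cs\sqrt\rho\,\min\{\tau/n,\rho\}+o(1).\tag{18}$$

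*Lower bound.* Take $\beta_0=0$. Set $\alpha_{0,i}=B$ on $\tilde s=\min\{s,\lfloor n/2\rfloor\}\asymp s$ nodes, and $\alpha_{0,i}=0$ elsewhere. The expected out-degrees take two values, separated by at least $c_1d$ for some constant $c_1>0$.

Put $t=\min\{\tau,c_1d/2\}$. In (17), choose $w_i=t$ on the active nodes and $w_i=-t\tilde s/(n-\tilde s)$ elsewhere. Then

$$Q\ge2\tilde s\,t\,c_1d-2\tilde s\,t^2\ge\tilde s\,t\,c_1d.$$

Consequently,

$$\delta_n(\tau)\ge cs\sqrt\rho\,\min\{\tau/n,\rho\}.\tag{19}$$

*Conclusion.* By Theorem 2, uniformly in $\tau$,

$$T_k(\tau)=\frac{G_{n,k}-\delta_n(\tau)\,(V^{-1}u(\gamma_0))_k}{\sqrt{(V^{-1})_{kk}}}+o_P(1+\delta_n(\tau)),\qquad k=1,\dots,p.$$

Under C2, (18) gives $\delta_n(\tau)\to0$, so the penalty is valid.

If C2 fails, use the parameters from the lower bound. By (19), along a subsequence $\delta_n(\tau)$ tends to a limit in $(0,\infty]$. Since $\gamma_0\ne0$, some coordinate of $V^{-1}u(\gamma_0)$ is nonzero. The corresponding statistic has a shifted normal limit when the limit is finite, and diverges in probability when it is infinite. If the quantity in C2 tends to infinity, it diverges along the whole sequence. This proves (a).

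If $s\rho^{3/2}\to0$, then (18) gives $\sup_\tau\delta_n(\tau)\to0$. Because the expansion is uniform, every data-dependent penalty is valid. Otherwise, the penalty $\tau=n$ is invalid by (a). This proves (b). $\square$
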